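\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{On Descent Paths from Random Initialization\\ in Overspecified Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

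\begin{document}
\maketitle

\begin{abstract}
Neural networks are trained by local search from a random starting point, although their objective function can have suboptimal valleys. Safran and Shamir showed that with probability close to $1/2$, a randomly initialized ReLU network is joined to a global minimum by a path on which the objective strictly decreases. Later guarantees for general data require a width that grows with the sample size. We raise the probability to $1-\delta$, at any depth, using a bounded number of spare neurons. Under standard Gaussian initialization and on normalized data, to descend to the value of any given network, including an optimal one, it suffices to add to each of its layers a number of neurons independent of the sample size, the input dimension, and the width and weights of that network. For two-layer networks with scalar output and the squared loss, $(2+o(1))\log(1/\delta)$ spare neurons suffice for every dataset and every spherically symmetric initialization. We prove that this order is optimal, and that without spare neurons the constant $1/2$ cannot be improved.
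\end{abstract}

\section{Introduction}

Training a neural network means minimizing a non-convex function, usually by drawing the weights at random and then moving downhill. A basic geometric question about this process is whether a good solution can be reached by moving downhill at all. From some starting points it cannot. What matters for training, however, is the probability that initialization selects such a point.

\citet[Theorem 1 and Proposition 1]{ss16} gave an answer for ReLU networks of any size. For the squared and cross-entropy losses, and under a mild non-degeneracy condition, a strictly decreasing path to a global minimum exists with probability at least $\frac12(1-2^{-n})$, where $n$ is the size of the last hidden layer. Their construction needs the initial network to be worse than the zero predictor. It says nothing about the remaining initializations, which can make up almost half of the probability however wide the network is.

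In this paper we treat that other half. We show that a few spare neurons make the failure probability arbitrarily small, and that the overspecification needed is \emph{additive}. It does not grow with the number of examples, with the dimension, or with the size of the network we wish to match. These are statements about the objective function, and we do not claim that a gradient method follows the paths we construct.

The first part of the paper (Sec.~\ref{sec:deep}) concerns networks of any depth with Gaussian initialization. With probability $1-\delta$, one can descend to the value of every network having $s$ fewer neurons per layer, where $s$ is polynomial in the depth, in $1/\delta$, and (for regression) in the ratio of the labels' magnitude to that of the initial outputs. If one of these narrower networks is optimal, the path ends at a global minimum.

The second part (Sec.~\ref{sec:two}) concerns two-layer networks. Here we allow arbitrary data and the same initializations as \citet{ss16}. With $s$ spare neurons, the failure probability is at most $e^{-s^2/(2n)}+2^{-n}$ for cross-entropy and for every strictly convex loss, and $O(\sqrt{s}\,e^{-s/2})$ per output for the squared loss. We then construct regression problems where it is at least $e^{-O(s)}$, and where it approaches $1/2$ when $s=0$. So the spare neurons cannot be dispensed with.

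Several lines of work are related to ours. Descent paths are known to exist when a suitable hidden layer has at least as many neurons as there are examples \citep{venturi19,nguyen19}. For arbitrary starting points this is nearly necessary: two-layer networks of width $n$ in dimension $d$ can have poor local minima on $n+2d-2$ examples \citep{sharif20}. \citet{venturi19} also show that, for sufficiently regular targets, a random initialization descends to an excess risk that tends to zero with the width. Analyses of gradient descent give algorithmic guarantees, but need a width growing with the sample size \citep{allenzhu19,oymak20} or special structure, such as a kernel margin \citep{ji20} or one-dimensional inputs \citep{svl22}. Work on mode connectivity bounds how far the objective must rise between two points \citep{freeman17,kuditipudi19,nbm21,baturin26}. Its method is the closest to ours. In particular, we borrow from \citet{kuditipudi19} and \citet{nbm21} the device of emptying the layers one at a time by alternating between subnetworks. Their bounds are stated in terms of the loss of these subnetworks. Our contribution is to prove that, with high probability, subnetworks of bounded size are \emph{strictly better} than a random initialization, so the objective need not rise at all.

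\section{Preliminaries and Notation}

We write $[k]=\{1,\dots,k\}$ and $\relu{z}=\max\{0,z\}$. Logarithms are natural, and $C$ in a bound denotes an absolute constant whose value may change.

\subsection{ReLU Neural Networks}

A network of depth $h\ge2$, with hidden layer sizes $n_1,\dots,n_{h-1}$, maps $\bx\in\R^d$ to $V^\top O_{h-1}(\bx)\in\R^k$, where
\[
O_0(\bx)=\bx,\qquad O_l(\bx)=\relu{W_lO_{l-1}(\bx)+\mathbf b_l}.
\]
Its parameters are $\W=(\theta,V)$, where $\theta$ collects the hidden weights and biases and $V\in\R^{n_{h-1}\times k}$.

\subsection{Objective Function}

The data is $S=(\bx_t,\by_t)_{t=1}^m$, with repetitions allowed. Let $\Phi(\theta)$ be the matrix with rows $O_{h-1}(\bx_t)$. For a real-valued loss $\ell$ that is convex in the prediction, and a matrix $P$ with rows $\bp_t$, put
\[
L(P)=\frac1m\sum_{t=1}^m\ell(\bp_t,\by_t),\qquad L_S(\theta,V)=L(\Phi(\theta)V).
\]
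The squared loss is $\norm{\bp-\by}^2$. The cross-entropy loss, for $k\ge2$ and correct class $j$, is $\log\sum_ie^{p_i}-p_j$.

\subsection{Descent Paths}

A \emph{descent path} is a continuous path in parameter space on which $L_S$ is strictly decreasing. We denote the initial point by $\W^{(0)}=(\theta_0,V_0)$ and its objective value by $L_0$.

\begin{definition}
Let $0\le s<\min_l n_l$. The point $\W^{(0)}$ is \emph{$s$-good} if, for every network $\W^*$ with hidden layer sizes $n_1-s,\dots,n_{h-1}-s$ and $L_S(\W^*)<L_0$, some descent path from $\W^{(0)}$ ends at objective value $L_S(\W^*)$.
\end{definition}

We call the architecture \emph{overspecified by $s$} if its minimal objective value is already attained with $s$ fewer neurons in each hidden layer. In that case an $s$-good point either is a global minimum or has a descent path to one. The result of \citet{ss16} concerns $s=0$.

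\subsection{Initialization Scheme}

For two-layer networks we use the assumption of \citet{ss16}.

\begin{assumption}\label{as:sph}
The neurons are independent. The parameter vector of each, including its bias if it has one, is spherically symmetric and almost surely non-zero.
\end{assumption}

For deeper networks we use its most common special case.

\begin{assumption}\label{as:gauss}
All parameters are independent, and those of layer $l\in[h]$ have distribution $N(0,\sigma_l^2)$, for arbitrary $\sigma_1,\dots,\sigma_h>0$.
\end{assumption}

Assumption~\ref{as:gauss} determines the usual infinite-width kernel \citep{cho09,dfs16}. Put $g_l=n_l\sigma_l^2/2$, $K_0(\bx,\bx')=\inner{\bx,\bx'}$ and
\begin{align*}
K_l(\bx,\bx')&=g_l\,\Psi\big(u_{l-1},\,K_{l-1}(\bx,\bx')+1\big),\\
u_l&=\sqrt{(K_l(\bx,\bx)+1)(K_l(\bx',\bx')+1)},\\
\Psi(u,c)&=\tfrac1\pi\left(\sqrt{u^2-c^2}+c\,(\pi-\arccos(c/u))\right).
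\end{align*}
Let $\Sigma$ be the positive semidefinite matrix with entries $\sigma_h^2K_{h-1}(\bx_t,\bx_{t'})/m$. Then $q_t=m\Sigma_{tt}$ is the variance of each initial output on $\bx_t$, and $\tau^2=\tr\Sigma$ is the average of these variances.

\section{Networks of Any Depth: Descent with High Probability}\label{sec:deep}

For the squared loss, let $Y$ be the matrix with rows $\by_t$, and define
\[
y_{\rm rms}=\frac{\norm{Y}_F}{\sqrt m},\qquad
\rho^2=\frac{\tr(Y^\top\Sigma Y)}{\tau^2\norm{Y}_F^2},\qquad
\Gamma=\min\left\{1+\frac{y_{\rm rms}}{\tau},\ \frac1\rho\right\}\ge1,
\]
with $\Gamma=1$ if $Y=0$. The first term compares the labels to the initial outputs. The second is the inverse alignment of the labels with the kernel, and does not depend on $\sigma_h$.

\begin{theorem}\label{thm:deep}
Consider a network of any depth $h$, initialized as in Assumption~\ref{as:gauss}. Let $\delta\in(0,\frac12]$ and $s<\min_ln_l$. Then $\W^{(0)}$ is $s$-good with probability at least $1-\delta$ in each of the following cases:
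\begin{enumerate}
\item The loss is the squared loss, and $s\ge Ch^4\Gamma^4\delta^{-10}$.
\item The loss is cross-entropy, $B^{-2}\le q_t\le B^2$ for all $t$, and $s\ge C_Bh^4k^5\delta^{-10}$, where $C_B$ depends only on $B$.
\end{enumerate}
\end{theorem}

For example, the standard choice $\sigma_l^2=2/n_{l-1}$, with $n_0=d$, gives $q_t=2\norm{\bx_t}^2/d+2\sum_{l=0}^{h-2}1/n_l$. If $\norm{\bx_t}^2$ is of order $d$ and the labels are bounded, then $\Gamma$ and $B$ are constants. The inputs need not be separated or in general position, and the weights of $\W^*$ can be arbitrarily large. We have not optimized the exponents.

The proof keeps part of the network frozen, in a state where it can beat $L_0$ by itself, while the rest is rearranged. For a set $J$ of neurons in the last hidden layer, let $E_J$ be the space of matrices $V$ whose rows outside $J$ vanish. Call $J$ a \emph{foothold} at $\theta$ if the restriction of $L_S(\theta,\cdot)$ to $E_J$ is non-constant and takes a value below $L_0$.

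\begin{lemma}\label{lem:path}
Let $\theta_1,\dots,\theta_r$ be hidden weights. Suppose that for each $i\in[r]$ there is a foothold $J_i$ at $\theta_{i-1}$, and a continuous path from $\theta_{i-1}$ to $\theta_i$ on which the columns of $\Phi$ indexed by $J_i$ are constant. Then for every $V^*$ with $L_S(\theta_r,V^*)<L_0$, some descent path from $\W^{(0)}$ ends at objective value $L_S(\theta_r,V^*)$.
\end{lemma}

The lemma, proved in Appendix~\ref{app:path}, extends the rescaling argument of \citet{ss16}: we rescale the output layer about a point of $E_J$ instead of the origin.

To find footholds, suppose that a sublevel set of the output weights has Gaussian measure above $\delta$. Its center of mass has small norm, and by strict convexity its objective value is below the level by a definite margin. A narrow subnetwork has nearly the same kernel as the whole network, so it reproduces the center of mass with an error smaller than this margin. The proof of Thm.~\ref{thm:deep} appears in Appendix~\ref{app:deep}.

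\section{Two-layer ReLU Networks}\label{sec:two}

We now take $h=2$ and write $n=n_1$ and $\Phi=\Phi(\theta_0)$. Since hidden neurons no longer feed one another, one foothold is enough. Let $F(V)=L(\Phi V)$, and let $F_s$ be the infimum of $F$ over matrices with at most $s$ non-zero rows.

\begin{lemma}\label{lem:two}
If $1\le s<n$ and $F(V_0)>F_s$, then $\W^{(0)}$ is $s$-good.
\end{lemma}

The proof is in Appendix~\ref{app:two}. It remains to ask how often a random combination of $n$ features is as good as the best combination of $s$ of them. We bound this probability uniformly over the features and the scale of initialization.

\subsection{Strictly Convex Losses}

\begin{theorem}\label{thm:convex}
Let the loss be strictly convex in the prediction, or be cross-entropy. Under Assumption~\ref{as:sph}, for every dataset and every $1\le s<n$,
\[
\pr{\W^{(0)}\text{ is $s$-good}}\ge1-e^{-s^2/(2n)}-2^{-n}.
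\]
\end{theorem}

Thus overspecification by any fixed fraction of the width makes failure exponentially unlikely. The constant $1/2$ of \citet{ss16} comes from pairing $V$ with $-V$. We instead consider all $2^n$ ways of changing the signs of the rows. The midpoint of two nearly opposite sign patterns is sparse, so the unfavorable patterns form a set of limited diameter, and a theorem of \citet{kleitman66} bounds its size. See Appendix~\ref{app:convex} for the proof.

\subsection{The Squared Loss}

For the squared loss, the dependence on $n$ disappears.

\begin{theorem}\label{thm:square}
Consider the squared loss with $k$ outputs. Under Assumption~\ref{as:sph}, for every dataset and every $1\le s<n$,
\[
\pr{\W^{(0)}\text{ is $s$-good}}\ge1-3k\sqrt s\,e^{-s/2}.
\]
\end{theorem}

In particular, if scalar labels are realized by some network of width $r$, then at width $r+(2+o(1))\log(1/\delta)$ there is a descent path to zero loss with probability $1-\delta$. When no hyperplane contains more than $d$ of the inputs, arbitrary scalar labels are realized at width $4\lceil m/d\rceil$ \citep{bubeck20}. For such data, width $4\lceil m/d\rceil+O(\log(1/\delta))$ therefore suffices, compared with $m$ in \citet{venturi19}. The proof (Appendix~\ref{app:square}) selects the $s$ features by volume sampling \citep{deshpande06}.

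\subsection{Spare Neurons Are Necessary}

One might hope that large width alone makes a random point $0$-good with high probability. This is false.

\begin{theorem}\label{thm:lower}
Fix $s\ge0$ and $\epsilon>0$. For all sufficiently large $n$, there are a dataset with scalar labels, an initialization of a width $n$ two-layer network satisfying Assumption~\ref{as:gauss}, and a network $\W^*$ of width $n-s$, such that the following holds for the squared loss. With probability at least $\frac12-\epsilon$ if $s=0$, and at least $e^{-Cs}$ if $s\ge1$, every continuous path from $\W^{(0)}$ to a point of value at most $L_S(\W^*)$ contains a point of value greater than $L_0$.
\end{theorem}

On this event $\W^{(0)}$ is not $s$-good, and no descent path from it reaches a global minimum. Together, Thms.~\ref{thm:square} and~\ref{thm:lower} show that for scalar regression, $s=\Theta(\log(1/\delta))$ is necessary and sufficient for $s$-goodness with probability $1-\delta$ on all datasets. We do not know whether the same holds at depth $h\ge3$, or whether the dependence on $\Gamma$ and $B$ in Thm.~\ref{thm:deep} can be removed.

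The dataset, constructed in Appendix~\ref{app:lower}, has two parts. The first offers a large improvement in the objective, but almost none of it is available until $n-s$ neurons are in prescribed positions. The second offers a small improvement, which a lucky initialization collects, and which must be given up while those neurons are put in place.

\appendix

\section{Proofs of Descent Path Properties}

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

Choose $A_i\in E_{J_i}$ with $L_S(\theta_{i-1},A_i)<L_0$. Fix $\alpha<L_0$ larger than all these values and than $L_S(\theta_r,V^*)$. We show that from any point $(\theta_{i-1},V)$ of value above $\alpha$, a descent path leads to a point with hidden weights $\theta_i$ and value above $\alpha$. Write $F=L_S(\theta_{i-1},\cdot)$, $A=A_i$ and $E=E_{J_i}$.

Let $\mathcal U$ be the set of directions $U$ such that $F(A+cU)\to\infty$ as $c\to\infty$. For $U\in\mathcal U$ and $\beta>\alpha$, convexity gives a unique $c=c(U,\beta)>0$ with $F(A+cU)=\beta$. The value is below $\beta$ for smaller $c\ge0$, and above $\beta$ for larger $c$. These strict inequalities persist under small changes of $(U,\beta)$, so $c(U,\beta)$ is continuous.

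We next join $V-A$ to $E$ inside $\mathcal U$. If $G$ is a subgradient of $F$ at $V$, the open halfspace $\{U:\inner{G,U}>0\}$ lies in $\mathcal U$, and it contains $V-A$ because $F(V)>F(A)$. A non-constant convex function on a linear space is unbounded above, so some $V'\in E$ has $F(V')>F(A)$. A subgradient at $V'$ gives a second open halfspace in $\mathcal U$, containing $V'-A\in E$. If the halfspaces meet, their union is path connected. Otherwise they are opposite, and the first contains $A-V'\in E$. Either way, there is a path $U^{(\lambda)}$ in $\mathcal U$ from $V-A$ to some $U^{(1)}\in E$.

Let $\beta^{(\lambda)}$, $\lambda\in[0,2]$, decrease strictly and continuously from $F(V)$ while staying above $\alpha$. For $\lambda\in[0,1]$, use the output weights $A+c(U^{(\lambda)},\beta^{(\lambda)})U^{(\lambda)}$, which start at $V$. For $\lambda\in[1,2]$, use $A+c(U^{(1)},\beta^{(\lambda)})U^{(1)}\in E$ and move the hidden weights to $\theta_i$ along the given path. Since the columns in $J_i$ do not change, the objective equals $\beta^{(\lambda)}$ throughout.

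After $r$ such steps, move the output weights linearly towards $V^*$, and stop when the value first equals $L_S(\theta_r,V^*)$. On this segment the objective is convex and has its unique minimum at the endpoint, so it strictly decreases. \qed

\subsection{Proof of Lemma~\ref{lem:two}}\label{app:two}

There is a set $J$ with $|J|\le s$ such that $F$ takes a value below $L_0$ on $E_J$. If $F$ is constant on $E_J$, then $F(0)<L_0$. In that case $F$ is non-constant on some $E_{\{j\}}$, since otherwise convexity would give $F\le F(0)$ everywhere, and we replace $J$ by $\{j\}$. So there is a foothold of size at most $s$. Move $n-s$ of the other neurons linearly to the hidden neurons of $\W^*$, and apply Lemma~\ref{lem:path} with $r=1$. \qed

\section{Proofs of Main Theorems}

\subsection{Proof of Thm.~\ref{thm:deep}}\label{app:deep}

We need a variant of the kernel concentration of \citet{dfs16} that allows biases and inputs of any norm.

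\begin{lemma}\label{lem:kernel}
Under Assumption~\ref{as:gauss}, suppose that every hidden layer has size at least $w\ge12h$. Let $\hat K_l(\bx,\bx')=\inner{O_l(\bx),O_l(\bx')}$. Then for all $\bx,\bx'$ and $l\in[h-1]$,
\[
\E\big(\hat K_l(\bx,\bx')-K_l(\bx,\bx')\big)^2\le\frac{36h^3}{w}K_l(\bx,\bx)K_l(\bx',\bx').
\]
\end{lemma}

\begin{proof}
Define $\hat u_l$ from $\hat K_l$ as $u_l$ is defined from $K_l$. Given the earlier layers, $\hat K_l(\bx,\bx')$ is a sum of $n_l$ independent terms. Its conditional mean is $g_l\Psi(\hat u_{l-1},\hat K_{l-1}(\bx,\bx')+1)$, by the formula of \citet{cho09}. Since $\E\relu{Z}^4=3/2$ for a standard Gaussian $Z$, Cauchy--Schwarz bounds its conditional variance by $\frac32n_l\sigma_l^4\hat u_{l-1}^2\le6g_l^2\hat u_{l-1}^2/w$.

Take first $\bx=\bx'$. As $\Psi(u,u)=u$, we have $\E\hat K_l(\bx,\bx)=K_l(\bx,\bx)$. The ratio $r_l$ of its variance to its squared mean satisfies $1+r_l\le(1+6/w)(1+r_{l-1})$, with $r_0=0$. Hence $r_l\le12h/w\le1$. For general $\bx,\bx'$ this gives $\E\hat u_l^2\le2u_l^2$. It also gives $\E(\hat u_l/u_l-1)^2\le24h/w$, because the geometric mean of two numbers lies between them.

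On the convex cone $|c|\le u$, we have $\partial_c\Psi=1-\arccos(c/u)/\pi\in[0,1]$ and $\partial_u\Psi=\sqrt{1-c^2/u^2}/\pi\in[0,1/\pi]$. Let $\varepsilon_l$ be the $L^2$ norm of $\hat K_l(\bx,\bx')-K_l(\bx,\bx')$, divided by $\sqrt{K_l(\bx,\bx)K_l(\bx',\bx')}=g_lu_{l-1}$. With $\varepsilon_0=0$, the triangle inequality gives
\[
\varepsilon_l\le\varepsilon_{l-1}+\frac1\pi\sqrt{24h/w}+\sqrt{12/w}\le\varepsilon_{l-1}+6\sqrt{h/w}.
\]
Summing over the layers proves the lemma.
\end{proof}

We prove the theorem with failure probability $2\delta$, which only affects the constants.

\paragraph{Subnetworks.}
Let $w=\lfloor s/2\rfloor$. In each hidden layer, let $I_j$ denote the neurons $1,\dots,w$ if $j$ is odd, and $w+1,\dots,2w$ if $j$ is even. For $j\in[h-1]$, say that $\theta$ \emph{contains subnetwork $j$} if:
\begin{itemize}
\item Layers $1,\dots,j$ have their initial parameters.
\item In each hidden layer $l>j$, the neurons in $I_j$ have their initial biases, their initial weights from $I_j$ multiplied by $\sqrt{n_{l-1}/w}$, and zero weights from all other neurons.
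\end{itemize}
Multiply the outputs of $I_j$ in each layer $l\ge j$ by $\sqrt{n_l/w}$. By positive homogeneity, the results are distributed as the activations of a Gaussian network with sizes $n_1,\dots,n_{j-1},w,\dots,w$ and the same $g_1,\dots,g_{h-1}$. Let $\Sigma_j$ be $\sigma_h^2/m$ times the $m\times m$ Gram matrix of its last hidden layer on the data. Define $\Sigma_h$ in the same way for the whole initial network. Let $\mu_j$ be the infimum of $L(P)$ over matrices whose columns lie in the range of $\Sigma_j$, and let $\mu=\max_{j<h}\mu_j$. All of these depend only on $\theta_0$.

We claim that $\W^{(0)}$ is $s$-good if $L_0>\mu$ and every $\Sigma_j$ is non-zero. Under these conditions $I_j$ is a foothold at any $\theta$ containing subnetwork $j$. Indeed, the infimum on $E_{I_j}$ is $\mu_j<L_0$, and both losses are unbounded on $E_{I_j}$ when some feature is non-zero.

The point $\theta_0$ contains subnetwork $h-1$. From a point containing subnetwork $j\ge2$, move the incoming parameters of $I_{j-1}$ in layers $j,\dots,h-1$ linearly, so as to reach a point containing subnetwork $j-1$. This does not affect the outputs of $I_j$. Once subnetwork $1$ is reached, move $n_l-s$ neurons outside $I_1$ in each layer $l$ to the hidden neurons of $\W^*$, with zero weights from the remaining neurons. This does not affect the outputs of $I_1$. The claim now follows from Lemma~\ref{lem:path}.

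\paragraph{Concentration.}
Let $\epsilon\le\frac12$ be chosen below, and put $\hat q_t=m(\Sigma_h)_{tt}$. Consider the event that
\begin{equation}\label{eq:event}
\begin{gathered}
\norm{\Sigma_j-\Sigma}_F\le\epsilon\tau^2\ \text{ and }\ \tr\Sigma_j\ge\tau^2/2\quad\text{for all }j\in[h],\\
q_t/2\le\hat q_t\le2q_t\quad\text{for at least half of the indices }t.
\end{gathered}
\end{equation}
With $\eta=36h^3/w$, Lemma~\ref{lem:kernel} gives $\E\norm{\Sigma_j-\Sigma}_F^2\le\eta\tau^4$, $\E(\tr\Sigma_j-\tau^2)^2\le\eta\tau^4$ and $\E(\hat q_t/q_t-1)^2\le\eta$. By Markov's inequality, \eqref{eq:event} fails with probability at most $(h\epsilon^{-2}+4h+8)\eta$. This is at most $\delta$, and also $w\ge12h$, provided that
\begin{equation}\label{eq:s}
s\ge Ch^4/(\delta\epsilon^2).
\end{equation}
Fix $\theta_0$ satisfying \eqref{eq:event}, and note that $\norm{\Sigma_j}_{\rm op}\le\frac32\tau^2$. The initial predictions are then distributed as $P=\sqrt m\,\Sigma_h^{1/2}Z$, where $Z$ is a standard Gaussian $m\times k$ matrix. It remains to show that the event $\mathcal A=\{L(P)\le\mu\}$ has probability at most $\delta$. Suppose instead that $\pr{\mathcal A}>\delta$.

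\paragraph{The center of mass.}
Let $\bar Z=\E[Z\mid\mathcal A]$ and $R=\sqrt{2\log(1/\delta)}\ge1$. By Jensen's inequality,
\[
e^{\norm{\bar Z}_F^2}\le\E\big[e^{\inner{\bar Z,Z}}\mid\mathcal A\big]\le\delta^{-1}e^{\norm{\bar Z}_F^2/2},
\]
so $\norm{\bar Z}_F\le R$. Put $P_j=\sqrt m\,\Sigma_j^{1/2}\bar Z$, so that $P_h=\E[P\mid\mathcal A]$. Positive semidefinite matrices satisfy $\norm{M^{1/2}-N^{1/2}}_{\rm op}\le\norm{M-N}_{\rm op}^{1/2}$ \citep[Theorem X.1.1]{bhatia97}. Therefore
\begin{equation}\label{eq:close}
\norm{P_j-P_h}_F/\sqrt m\le\sqrt{2\epsilon}\,\tau R.
\end{equation}
Let $\gamma=\E[L(P)\mid\mathcal A]-L(P_h)$, and choose $j<h$ with $\mu_j=\mu$. Since $L(P_j)\ge\mu\ge\E[L(P)\mid\mathcal A]$,
\begin{equation}\label{eq:gap}
\gamma\le L(P_j)-L(P_h).
\end{equation}
We now obtain a contradiction for each loss.

\paragraph{The squared loss.}
Take $\sqrt\epsilon=\delta^2/(120R^2\Gamma)$. Since $R^8\le C/\delta$, the hypothesis on $s$ implies \eqref{eq:s}.

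Suppose first that $y_{\rm rms}\le8R\Gamma\tau$. Given $\mathcal A$, an entry in a row $t$ of $P$ with $\hat q_t>0$ has density at most $1/(\delta\sqrt{2\pi\hat q_t})$. A variable with density at most $D$ has variance at least $1/(12D^2)$. As $m\gamma$ is the sum of the conditional variances of the entries,
\[
\gamma\ge\tfrac\pi6\delta^2\tr\Sigma_h\ge\delta^2\tau^2/4.
\]
On the other hand, $\norm{P_h}_F/\sqrt m\le\sqrt{3/2}\,\tau R$, so \eqref{eq:close} gives
\[
L(P_j)-L(P_h)\le\sqrt{2\epsilon}\,\tau R\big(2y_{\rm rms}+\sqrt6\,\tau R+\tau R\big)\le28\sqrt\epsilon\,R^2\Gamma\tau^2<\delta^2\tau^2/4.
\]
This contradicts \eqref{eq:gap}.

Suppose next that $y_{\rm rms}>8R\Gamma\tau$. Then $\Gamma=1/\rho$ and $\epsilon\le\rho^2/2$. For every $i\in[h]$, the quantity $\tr(Y^\top\Sigma_iY)/m$ thus lies between $\frac12$ and $\frac32$ times $\rho^2\tau^2y_{\rm rms}^2$. The orthogonal projection onto the range of $\Sigma_j$ dominates $\Sigma_j/\norm{\Sigma_j}_{\rm op}$, so $\mu\le(1-\rho^2/3)y_{\rm rms}^2$. Hence $\mathcal A$ implies $\inner{Y,P}/m\ge\rho^2y_{\rm rms}^2/6$. The left side is a centered Gaussian with standard deviation at most $\sqrt{3/2}\,\rho\tau y_{\rm rms}$, and the right side exceeds $R$ times this bound. So $\pr{\mathcal A}\le e^{-R^2/2}=\delta$, again a contradiction.

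\paragraph{The cross-entropy loss.}
Let $M=2B\sqrt{\log(8k/\delta)}$ and fix a unit vector $\bu\perp(1,\dots,1)$. Consider an index $t$ with $\hat q_t\in[1/(2B^2),2B^2]$, and let $\bp,\bar\bp$ be the $t$-th rows of $P,P_h$. Then $\norm{\bar\bp}\le\sqrt{\hat q_t}R\le M$. Since $\bp\sim N(0,\hat q_tI)$,
\[
\pr{\norm{\bp}_\infty>M\mid\mathcal A}\le\tfrac14,\qquad
\pr{|\inner{\bu,\bp-\bar\bp}|<\delta\sqrt{\hat q_t}/4\ \Big|\ \mathcal A}\le\tfrac14 .
\]
The second derivative of the loss in direction $\bz$ is the variance of the coordinates of $\bz$ under the softmax probabilities. On $[-M,M]^k$ these probabilities are at least $e^{-2M}/k$, so the second derivative is at least $e^{-2M}\inner{\bu,\bz}^2/k$. With conditional probability at least $\frac12$, the loss at $\bp$ therefore exceeds its linearization at $\bar\bp$ by at least $e^{-2M}\delta^2\hat q_t/(32k)$. The excess is never negative, and at least half of the indices qualify. Thus
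\[
\gamma\ge\gamma_0:=\frac{e^{-2M}\delta^2}{256kB^2}.
\]
The loss is $\sqrt2$-Lipschitz and $\tau\le B$, so \eqref{eq:close} gives $L(P_j)-L(P_h)\le2\sqrt\epsilon BR$. Taking $\sqrt\epsilon=\gamma_0/(3BR)$ contradicts \eqref{eq:gap}. Finally, $R^4e^{8M}$ is at most $k/\delta$ times a constant depending on $B$. Hence $\epsilon^{-2}=O_B(k^5\delta^{-9})$, and the hypothesis on $s$ implies \eqref{eq:s}. \qed

\subsection{Proof of Thm.~\ref{thm:convex}}\label{app:convex}

By Lemma~\ref{lem:two}, it suffices to bound $\pr{F(V_0)\le F_s}$. Each hidden neuron is positive on $\bx_1$ independently with probability $\frac12$, so $\pr{\Phi=0}\le2^{-n}$. Condition on $\Phi\ne0$.

Let $\Pi$ be the identity if the loss is strictly convex, and the orthogonal projection onto $(1,\dots,1)^\perp$ for cross-entropy. In both cases $L(P)$ is a strictly convex function of $P\Pi$. The columns of $V_0$ are independent, and since $n\ge2$, a non-zero linear functional of a column has no atoms. Consequently,
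\begin{equation}\label{eq:atom}
\pr{MV_0\Pi=Q}=0\quad\text{for all fixed matrices $M\ne0$ and $Q$}.
\end{equation}

If $\rank\Phi\le s$, then $F_s=\inf F$. All minimizers of $F$ have the same $\Phi V\Pi$, so $F(V_0)>F_s$ almost surely by \eqref{eq:atom}. We may therefore assume that $\rank\Phi>s$. Then any $n-s$ columns of $\Phi$ include a non-zero one. By \eqref{eq:atom}, almost surely $\Phi\diag(\bz)V_0\Pi\ne0$ for all $\bz\in\{-1,0,1\}^n$ with at least $n-s$ non-zero entries. Fix such a $V_0$, and let
\[
\mathcal B=\{\bz\in\{-1,1\}^n:F(\diag(\bz)V_0)\le F_s\}.
\]
Suppose that $\bz,\bz'\in\mathcal B$ differ in at least $n-s$ coordinates. Then $\diag(\frac{\bz+\bz'}2)V_0$ has at most $s$ non-zero rows, and by strict convexity its value is below $F_s$, which is impossible. So $\mathcal B$ has Hamming diameter at most $n-s-1\le2a$, where $a=\lfloor(n-s)/2\rfloor$.

The theorem of \citet{kleitman66} states that a subset of $\{-1,1\}^n$ of diameter at most $2a<n$ has at most $\sum_{i\le a}\binom ni$ elements. By Hoeffding's inequality, $2^{-n}|\mathcal B|\le e^{-s^2/(2n)}$. Every $\diag(\bz)V_0$ with $\bz\in\{-1,1\}^n$ has the same distribution as $V_0$, so
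\[
\pr{F(V_0)\le F_s\mid\Phi}=\E\big[2^{-n}|\mathcal B|\ \big|\ \Phi\big]\le e^{-s^2/(2n)}.
\]
Adding the probability that $\Phi=0$ completes the proof. \qed

\subsection{Proof of Thm.~\ref{thm:square}}\label{app:square}

As in Appendix~\ref{app:convex}, at a cost of $2^{-n}\le e^{-s/2}$ in probability we may fix $\Phi$ with $\rank\Phi>s$. Let $e_j$ denote the elementary symmetric polynomials, with $e_0=1$ and $e_{-1}=0$. Let $M$ be the positive multiple of $\Phi$ for which the eigenvalues $\lambda=(\lambda_1,\dots,\lambda_m)$ of $MM^\top$ satisfy $e_s(\lambda)=e_{s-1}(\lambda)$. We write vectors of $\R^m$ in an orthonormal eigenbasis, and $\lambda_{-i}$ for $\lambda$ with entry $i$ removed.

\paragraph{Two inequalities.}
Fix $i$ with $\lambda_i>0$, and put $f_j=e_j(\lambda_{-i})$, which is positive for $0\le j\le s$. Newton's inequalities imply that $jf_j/f_{j-1}$ is non-increasing in $j$, and in particular that $f_{s-1}^2\ge f_sf_{s-2}$. The normalization reads
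\[
f_s-f_{s-1}=\lambda_i(f_{s-2}-f_{s-1}).
\]
The two sides cannot both be positive, so $f_s\le f_{s-1}$ and $f_{s-2}\le f_{s-1}$. The first of these gives
\begin{equation}\label{eq:first}
1-\frac{e_s(\lambda_{-i})}{e_s(\lambda)}=\frac{\lambda_if_{s-1}}{f_s+\lambda_if_{s-1}}\ge\frac{\lambda_i}{1+\lambda_i}.
\end{equation}
The second gives $jf_j/f_{j-1}\ge s-1$ for $1\le j\le s-1$. Hence
\begin{equation}\label{eq:second}
\prod_{l\ne i}(1+\lambda_l)=\sum_jf_j\ge\sum_{j=0}^{s-1}\frac{(s-1)^j}{j!}\ge\frac{e^{s-1}}2,
\end{equation}
where we used that an integer mean of a Poisson variable is also a median.

\paragraph{The best $s$ features.}
Draw $J\subseteq[n]$ of size $s$ with probability $\det(M_J^\top M_J)/e_s(\lambda)$. We recall the computation of the expected residual \citep{deshpande06,dkm20}. For $\by\in\R^m$, let $d_J$ be its distance from the span of the columns $M_J$. Then $\det(M_J^\top M_J)d_J^2$ is the Gram determinant of $(M_J,\by)$. The sum of these determinants over $J$ is the coefficient of $z^{s+1}$ in
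\[
\det\big(I+z(MM^\top+\by\by^\top)\big)-\det(I+zMM^\top)=z\sum_iy_i^2\prod_{l\ne i}(1+z\lambda_l).
\]
Thus $\E d_J^2=\sum_iy_i^2e_s(\lambda_{-i})/e_s(\lambda)$, and \eqref{eq:first} gives
\[
\E d_J^2\le\norm{\by}^2-\kappa(\by)^2,\qquad\text{where}\quad\kappa(\by)^2=\sum_i\frac{\lambda_iy_i^2}{1+\lambda_i}.
\]
The distribution of $J$ does not depend on $\by$. Summing over the $k$ columns $\by$ of $Y$, we get $mF_s\le\sum_{\by}(\norm{\by}^2-\kappa(\by)^2)$. So if $F(V_0)\le F_s$, then some column $\by$ of $Y$ and the matching column $\bv$ of $V_0$ satisfy
\begin{equation}\label{eq:lucky}
2\inner{\by,\Phi\bv}-\norm{\Phi\bv}^2\ge\kappa(\by)^2.
\end{equation}

\paragraph{The random combination.}
Fix $\by$ and write $\kappa=\kappa(\by)$. If $\kappa=0$, then $\by$ is orthogonal to the range of $\Phi$, and \eqref{eq:lucky} has probability zero. Otherwise \eqref{eq:lucky} implies $\inner{\by,M\bv}\ge\kappa\norm{M\bv}$. This event depends only on the direction of $\bv$, so we may take $\bv$ to be standard Gaussian. Then $M\bv$ is distributed as $(\sqrt{\lambda_i}z_i)_i$, with $\bz$ standard Gaussian.

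Put $a_i=y_i\sqrt{\lambda_i}/\kappa$ and $\omega_i=a_i^2/(1+\lambda_i)$, so that $\sum_i\omega_i=1$. By symmetry, the probability of the event is $\frac12\pr{Q\ge0}$, where $Q=\inner{\ba,\bz}^2-\sum_i\lambda_iz_i^2$. Let $\alpha=1-1/s$ and $N=I+\alpha\diag(\lambda)-\alpha\ba\ba^\top$. Then
\[
\det N=\Big(1-\sum_i\omega_i\frac{\alpha+\alpha\lambda_i}{1+\alpha\lambda_i}\Big)\prod_l(1+\alpha\lambda_l)
=(1-\alpha)\sum_i\omega_i\prod_{l\ne i}(1+\alpha\lambda_l)\ge\frac{e^{s-2}}{2s}.
\]
The last step uses $1+\alpha\lambda_l\ge(1+\lambda_l)^\alpha$ and \eqref{eq:second}, noting that $\omega_i=0$ when $\lambda_i=0$. A symmetric rank-one perturbation of a positive definite matrix is positive definite if its determinant is positive. Therefore
\[
\tfrac12\pr{Q\ge0}\le\tfrac12\E e^{\alpha Q/2}=\tfrac12(\det N)^{-1/2}\le2\sqrt s\,e^{-s/2}.
\]
A union bound over the $k$ columns, together with Lemma~\ref{lem:two}, completes the proof. \qed

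\section{Datasets That Trap a Random Initialization}\label{app:lower}

Throughout this appendix $s$ is fixed, $r=n-s$, and $f^*(\bx)=\sum_{i=1}^r(-1)^i\relu{x_i}$. We construct the two parts of the dataset separately and then combine them.

\subsection{A Sample That Pins Down $r$ Neurons}

\begin{lemma}\label{lem:lock}
Let $n$ be sufficiently large given $s$. For every $d\ge r$ and $\eta\in(0,\frac12)$, there is a finite sample $S_1$ in the ball of radius $2$ in $\R^d$, with labels $\pm1$, such that:
\begin{enumerate}
\item A multiple of $f^*$ fits $S_1$ exactly.
\item Every width $n$ network with mean squared error at most $1-1/n$ on $S_1$ has, for each $i\in[r]$, a neuron $(\mathbf w,b)\ne0$ whose normalization is within distance $\eta$ of $\pm(\mathbf e_i,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $T\subseteq[r]$ \emph{mixed} if it contains an even and an odd index. For $r\ge4$ there are at least $2^{r-1}$ mixed sets. For each, put $f_T(\bx)=\sum_{i\in T}(-1)^ix_i$ and
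\[
F_T=\{\bx:\norm{\bx}<1,\ f_T(\bx)=0,\ x_i>0\text{ for }i\in T,\ x_i<0\text{ for }i\in[r]\setminus T\}.
\]
This is a non-empty, convex, relatively open subset of a hyperplane. No two of the $f_T$ are proportional. Choose $\bu_T$ with $\norm{\bu_T}\le1$ and $f_T(\bu_T)=1$, and an equidistributed sequence $\bx_{T,1},\bx_{T,2},\dots$ in $F_T$.

The $N$-th candidate sample consists of the points $\bx_{T,j}^\pm=\bx_{T,j}\pm\epsilon_N\bu_T$, for mixed $T$ and $j\le N$, with labels $\pm1$ respectively. Here $0<\epsilon_N\le1/N$ is small enough that none of the first $r$ coordinates changes sign. So $f^*/\epsilon_N$ fits this sample.

Suppose that for every $N$ some network $f_N$ violates the second property. Write $f_N=\sum_{l=1}^nc_{N,l}\relu{\psi_{N,l}}$, where the $\psi_{N,l}$ are affine with unit coefficient vectors. (A zero neuron is replaced by the constant $1$ with coefficient $0$.) Passing to a subsequence, we may assume that the same index $i$ is missed for all $N$, and that $\psi_{N,l}\to\psi_l$. Let $\Hc$ be the set of zero hyperplanes of the non-constant $\psi_l$. Then $|\Hc|\le n$ and $\{x_i=0\}\notin\Hc$. We will show that the error of $f_N$ exceeds $1-1/n$ for large $N$.

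\emph{Step 1: a limiting linear problem.}
For each open cell $D$ of the arrangement $\Hc$, define the affine function
\[
g_{N,D}=\epsilon_N\sum_{l:\ \psi_l>0\text{ on }D}c_{N,l}\psi_{N,l}.
\]
On any compact subset of $D$, it equals $\epsilon_Nf_N$ for large $N$. Fix a side $H^+$ of each $H\in\Hc$. The tuple $g_N=(g_{N,D})_D$ belongs to the finite-dimensional space $\mathcal V$ of tuples of the form
\begin{equation}\label{eq:jumps}
g_D=a_0+\sum_{H\in\Hc:\ D\subseteq H^+}a_H,\qquad a_0,a_H\text{ affine}.
\end{equation}
Let $\mathcal V_0$ be the subspace on which $g_D$ is a multiple of $f_T$ whenever $D$ meets $F_T$. By density, $\mathcal V_0$ is the common kernel of the functionals $g\mapsto g_D(\bx_{T,j})$ with $\bx_{T,j}\in D$, and hence of finitely many of them. The error bound gives $|f_N|=O(\sqrt N)$ on the sample. For each such functional and large $N$, therefore,
\[
g_{N,D}(\bx_{T,j})=\tfrac{\epsilon_N}2\big(f_N(\bx_{T,j}^+)+f_N(\bx_{T,j}^-)\big)\to0.
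\]
So the distance from $g_N$ to $\mathcal V_0$ tends to zero. Choose a generic $g\in\mathcal V_0$, so that $g_D=0$ only if all elements of $\mathcal V_0$ vanish at $D$. Then $g_{N,D}\to0$ whenever $g_D=0$. Fix a representation \eqref{eq:jumps} of $g$.

\emph{Step 2: $g$ is a single multiple of $f_T$ along most $F_T$.}
Call $T$ \emph{exceptional} if $f_T$ is proportional to a non-zero $a_H$, or lies in the span of the defining functions of at most two hyperplanes of $\Hc$. A two-dimensional space contains at most three of the $f_T$, since its elements are determined by two of their coefficients. So there are at most $2n+3\binom n2\le2n^2$ exceptional sets.

If $T$ is not exceptional, the hyperplanes of $\Hc$ that meet $F_T$ cut it in distinct sets of codimension one. A generic segment in $F_T$ crosses them one at a time. At a crossing, $g_D$ changes by $\pm a_H$, which must be a multiple of $f_T$ and is therefore zero. Hence there is a number $c_T$ with $g_D=c_Tf_T$ for every cell meeting $F_T$.

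\emph{Step 3: this multiple is usually zero.}
Suppose that $c_T\ne0$ and that $U=T\setminus\{i\}$ is mixed. The closures of $F_U$ and $F_{U\cup\{i\}}$ share a non-empty relatively open subset of $\{x_i=f_U=0\}$. No cell $D$ meets this subset, since $g_D=c_Tf_T$ would then be a multiple of both $f_U$ and $f_{U\cup\{i\}}$. So the subset is covered by $\Hc$, and therefore lies in a single $H\in\Hc$. The defining function of $H$ is $\alpha x_i+\beta f_U$, where $\beta\ne0$ because $\{x_i=0\}\notin\Hc$. Thus $H$ determines $U$, and there are at most $2n$ such sets $T$.

At most $2^{r/2+3}$ sets $T$ have $T\setminus\{i\}$ not mixed. Consequently $T$ is non-exceptional with $c_T=0$, except for a fraction of the mixed sets that is at most
\[
(2n^2+2n+2^{r/2+3})/2^{r-1}<1/n
\]
when $n$ is large.

\emph{Step 4: the error.}
Let $T$ be non-exceptional with $c_T=0$, and let $\xi>0$. Uniformly over the points $\bx_{T,j}$ at distance more than $\xi$ from all hyperplanes of $\Hc$, for large $N$ we have
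\[
\Delta:=f_N(\bx^+_{T,j})-f_N(\bx^-_{T,j})=2\inner{\nabla g_{N,D},\bu_T}\to0,
\]
where $D$ is the cell of $\bx_{T,j}$. The mean squared error on this pair is at least $(1-\Delta/2)^2$. By equidistribution, the limiting fraction of the other pairs tends to zero with $\xi$. So the error on the points belonging to $T$ has limit inferior at least $1$. By Step 3, the overall error has limit inferior greater than $1-1/n$, a contradiction.
\end{proof}

\subsection{A Sample That Rewards a Lucky Initialization}

For a sample with labels $y=\pm1$, define the \emph{gain} of a function $f$ as $1$ minus its mean squared error. It equals $2\inner{y,f}-\norm f^2$, where inner products and norms of functions are now averages over the sample. Let $\phi(\bz)=\relu{\inner{\bu,\bz}+b}$ for $\bz\in\R^{d'}$, with independent $\bu\sim N(0,I)$ and $b\sim N(0,2)$. Let $\zeta$ be the centered Gaussian process with covariance $\E[\phi(\bz)\phi(\bz')]$.

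\begin{lemma}\label{lem:decoy}
Given $s$ and $\epsilon$, there are a dimension $d'$, a finite sample $S_2$ in $\R^{d'}$ with labels $\pm1$, and numbers $\beta\ge0$ and $\sigma,\gamma\in(0,1)$, such that:
\begin{enumerate}
\item Every sum of an affine function and a width $s$ network has gain at most $\beta$.
\item The gain of $\sigma\zeta$ exceeds $\beta+3\gamma$ with probability greater than $\frac12-\epsilon$ if $s=0$, and greater than $e^{-Cs}$ if $s\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s=0$, take the points $-1,0,0,1\in\R$ with labels $1,-1,-1,1$. The labels are orthogonal to affine functions, so $\beta=0$ works. The Gaussian variable $\inner{y,\zeta}$ is non-degenerate, so the probability that $2\sigma\inner{y,\zeta}-\sigma^2\norm\zeta^2>3\sigma^2$ tends to $\frac12$ as $\sigma\to0$. Take $\sigma$ small and $\gamma=\sigma^2$.

For $s\ge1$, put $R^2=3000(s+1)$. Let $y=\pm1$ be uniform, and given $y$ let $\bz\sim N(0,(1+y/R)I/d')$, where $d'\ge s+1$. A function $f$ as in the first item depends only on the projection of $\bz$ onto an $(s+1)$-dimensional subspace. If $p_\pm$ are the densities of this projection given $y=\pm1$, then pointwise maximization gives
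\[
\E[2yf-f^2]\le\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2=2-2(1-R^{-2})^{(s+1)/4}\le\frac{2(s+1)}{R^2}.
\]
The same bound holds after clipping $f$ to $[-1,1]$, and clipping can only increase the gain on a sample. The clipped functions form a bounded class of finite pseudo-dimension, so their empirical gains converge to their expectations uniformly in probability \citep{ab99}. Thus a large i.i.d.\ sample satisfies the first item with $\beta=3(s+1)/R^2=10^{-3}$, with probability tending to one.

Next let $a=\sqrt{2\pi}-\sqrt3\,b$, so that $\E a^2<13$. Gaussian integration by parts gives $\E[b\phi(\bz)]=1$, and hence
\[
g(\bz):=\E_{\bu,b}[a\phi(\bz)]=\sqrt{2+\norm{\bz}^2}-\sqrt3.
\]
As $d'\to\infty$, $\norm{\bz}^2-(1+y/R)\to0$ in $L^2$. For large $d'$ it follows that $\E[yg]>1/(4R)$ and $\E g^2<1/R^2$. Also $\E\norm{\bz}^2=1$. We can therefore fix a sample $S_2$ that satisfies the first item, has $\inner{y,g}\ge1/(4R)$ and $\norm g\le1/R$, and on which $\norm{\bz}^2$ averages at most $2$.

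On this sample $\E\norm\zeta^2\le2$. By Markov's inequality and symmetry, with probability at least $3/8$ we have both $\norm\zeta^2\le8$ and $\inner{y,\zeta}\ge0$. With $\sigma=1/60$ and $\gamma=10^{-3}$, the gain of $\sigma(\zeta+Rg)$ is then at least
\[
\sigma/2-(\sqrt8+1)^2\sigma^2\ge1/240>\beta+3\gamma.
\]
To remove the shift, adjoin a variable $\zeta_a$ so that $(\zeta,\zeta_a)$ is centered Gaussian with the second moments of $(\phi,a)$. Reweighting by the density $\exp(R\zeta_a-R^2\E a^2/2)$ shifts $\zeta$ by $Rg$, and this density has second moment at most $e^{13R^2}$. By Cauchy--Schwarz, the gain of $\sigma\zeta$ exceeds $\beta+3\gamma$ with probability at least $(3/8)^2e^{-13R^2}>e^{-Cs}$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:lower}}

Take $S_2$ from Lemma~\ref{lem:decoy}; it does not depend on $n$. Let $d=r+d'$, and embed $S_2$ in $\R^d$ by setting the first $r$ coordinates to $-1/\sqrt r$. Then $f^*$ vanishes on $S_2$. Choose $\eta\in(0,\frac12)$ so small that an affine function with coefficients within $\eta$ of some $\pm(\mathbf e_i,0)$, $i\in[r]$, has constant sign on $S_2$. Take $S_1$ from Lemma~\ref{lem:lock}, and multiply its labels by $2\sqrt n$. Repeat points so that $S_2$ has $n$ times as many examples as $S_1$, and let $S$ be their union.

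Let $G_1$ be $4$ minus $\frac1n$ times the mean squared error on $S_1$, and let $G_2\le1$ be the gain on $S_2$. Then
\[
L_S=\tfrac n{n+1}(5-G_1-G_2).
\]
A multiple of $f^*$ gives a network $\W^*$ of width $n-s$ with $G_1=4$ and $G_2=0$. If a width $n$ network has $G_1\ge4/n$, then by Lemma~\ref{lem:lock}, $r$ of its neurons are affine on $S_2$ (they are distinct because $\eta<\frac12$). Hence
\begin{equation}\label{eq:barrier}
G_1\ge4/n\quad\Longrightarrow\quad G_2\le\beta.
\end{equation}

Initialize with $\sigma_1=1$ and $\sigma_2=\sigma/\sqrt n$. On $S_2$, each hidden neuron is distributed as $\phi$, so by the central limit theorem the initial predictions converge in distribution to $\sigma\zeta$. On $S_1$, let $X^2$ be the mean square of the initial predictions. Then $\E X^2\le\frac52\sigma^2$ and $|G_1|\le4|X|/\sqrt n+X^2/n$, so $G_1\to0$ in probability. For large $n$ we thus have $\gamma\ge4/n$ and, with the probability claimed in the theorem, the initial point satisfies $|G_1|<\gamma$ and $G_2>\beta+3\gamma$. In particular $G_1+G_2>\beta+2\gamma$ there.

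Now take any continuous path from such a point to a point of value at most $L_S(\W^*)$. At its end $G_1+G_2\ge4$, so $G_1\ge3$. Somewhere on the path, therefore, $G_1=\gamma$. By \eqref{eq:barrier}, $G_1+G_2\le\beta+\gamma$ at that point, so its objective value is greater than $L_0$. \qed

\end{document}
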